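# Counting and Locating Common Jumps in Many Sequences: Minimax Rates under Common and Independent Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia and Zhang proved that the jumps shared by a fixed number $m$ of nonparametric regression sequences of length $n$ can be counted consistently and located with error $O_{\rm P}(n^{-1})$. They left open the case of fixed $n$ and large $m$. We give finite-sample results for all $n\ge2$, all $m\ge1$ and any number of jumps. We assume bounded regression functions, trends with a known Hölder exponent $s$, independent sub-Gaussian errors with unknown variance functions, and a design density bounded above and below. The procedure needs a sufficiently large threshold constant. For well-separated jumps whose root mean square size $b$ exceeds an explicit level, it recovers their number and locates each with error of order
$$\frac{\chi}{n}+\frac1{nmb^2}+\frac1{n^2mb^{4+1/s}}.$$
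Here $\chi=1$ if the sequences share their design points and $\chi=0$ if they are sampled independently. In the latter case jumps of fixed size are located at rate $(nm)^{-1}$, even with two observations per sequence and jump sizes that average to zero. For random designs and Gaussian errors, matching lower bounds show that the signal condition and the rate are optimal up to constants.

*Key words and phrases:* Heteroscedasticity, Jump regression analysis, Minimax rate, Multiscale screening, Sparse longitudinal data.

## 1. Introduction

Copy number profiles of patients, longitudinal biomarkers and panels of economic outcomes all consist of many noisy curves that may change abruptly at the same places. Each curve has its own trend and noise level, and it may jump upward, downward or not at all. Often more curves can be collected, while the number of measurements per curve cannot be increased. It is then important to know how much the additional curves reveal about the shared jumps.

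For one sequence, the location rate $n^{-1}$ is classical; see Müller and Song (1997), Gijbels et al. (1999) and Grégoire and Hamrouni (2002). Xia and Qiu (2015) estimated the number of jumps, and Wu and Zhou (2024) allowed many shrinking jumps under dependence. Verzelen et al. (2023) obtained optimal detection and localization results for piecewise-constant means.

For many sequences on one grid, the sharpest theory concerns piecewise-constant means. Zhang et al. (2010) and Bai (2010) pooled evidence across sequences. Liu et al. (2021) and Pilliat et al. (2023) derived minimax detection conditions. Wang and Samworth (2018), Wang and Shao (2023) and Reale et al. (2026) studied the dating of breaks, and Li et al. (2024, 2026) developed $\ell^2$ moving sum procedures. Smooth trends are allowed by Chen et al. (2022) and Bai et al. (2024). Their procedures take a maximum over sequences, and so target jumps that are visible in individual sequences.

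For curves with their own sampling points, Li et al. (2022) estimated discontinuities of the mean function, and Chen et al. (2023) tested for jumps in nonparametric panels. Pooled estimation of a common threshold in parametric panels goes back to Hansen (1999); see also Barassi et al. (2023). To our knowledge, the minimax location rate has not been determined when both the trends and the jump sizes are specific to each sequence.

The closest work is that of Jia and Zhang. We write their model as
$$Y_{ki}=\mu_k(T_{ki})+\varepsilon_{ki},\qquad \mu_k(t)=\alpha_k(t)+\sum_{j=1}^J\beta_{k,j}\,\mathbf 1(t>\tau_j),\tag{1.1}$$
for $k=1,\dots,m$ and $i=1,\dots,n$. They take $T_{ki}=T_i$, Gaussian errors, and twice continuously differentiable trends and variance functions. With $m$ and the $\mu_k$ fixed, their Theorems 1 and 4 give a consistent estimator of $J$ and location errors $O_{\rm P}(n^{-1})$. Their discussion asks for methods with fixed $n$ and large $m$.

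We study their common design and also independent designs, a distinction that Cai and Yuan (2011) showed to matter for estimating a smooth mean. Under the boundedness, smoothness and independence conditions C1–C3 below, we obtain the following results.

(i) We recover $J$ under an explicit finite-sample condition that allows many, small and closely spaced jumps. No smoothness of the variance functions is needed.

(ii) Under that condition, we bound each location error, with an exponential tail and no logarithmic loss.

(iii) For random designs and Gaussian errors, we prove that the condition and the rate are optimal up to constants. Optimality is over classes defined by a minimal jump size and a minimal spacing, the latter being at most a small constant.

(iv) For fixed $n\ge2$ and $m\to\infty$, jumps of fixed size and spacing are located at rate $m^{-1}$ under the independent design. Under the common random design, the minimax error does not tend to zero.

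Section 2 constructs the screening procedure. Section 3 gives the location estimator and the lower bounds, and Section 4 discusses limitations. The proofs are in the Supplementary Material, which is included after Section 4.

## 2. Screening procedure

Let $0=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=1$, with $J\ge0$, $n\ge2$ and $m\ge1$. Fix $s>0$ and put $\ell=\lceil s\rceil-1$. We impose the following conditions, in which $L,M,\sigma,f_0,f_1$ are positive constants.

**C1.** For all $k$ and $t,t'\in[0,1]$, we have $|\mu_k(t)|\le M$ and $|\alpha_k^{(\ell)}(t)-\alpha_k^{(\ell)}(t')|\le L|t-t'|^{s-\ell}$.

**C2.** Given the design, the errors are independent and centered, with ${\rm E}(e^{x\varepsilon_{ki}}\mid\text{design})\le e^{\sigma^2x^2/2}$ for all real $x$. The conditional law of $\varepsilon_{ki}$ depends on the design only through $T_{ki}$.

**C3.** A distribution $F$ on $[0,1]$ has a density $f$ with $f_0\le f\le f_1$, and one of the following holds.

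- *Common design* ($\chi=1$): $T_{ki}=T_i$, where the $T_i$ are i.i.d. from $F$ or $T_i=F^{-1}(i/n)$.
- *Independent design* ($\chi=0$): all the $T_{ki}$ are i.i.d. from $F$.

Throughout, $c$, $C$, their subscripted versions and the constants in $\asymp$ are positive and depend only on $(s,L,M,\sigma,f_0,f_1)$. Define the size and spacing of the $j$th jump by
$$b_j=\Big(\frac1m\sum_{k=1}^m\beta_{k,j}^2\Big)^{1/2}>0,\qquad d_j=\min(\tau_j-\tau_{j-1},\ \tau_{j+1}-\tau_j).$$
The individual $\beta_{k,j}$ may vanish or have either sign. All our results are expressed through
$$\mathcal I(h,b)=m\min\{nhb^2,\ (nhb^2)^2\},\tag{2.1}$$
which measures the information about a jump of size $b$ in an interval of length $h$.

A *window of scale* $h$ is an interval $W=(a,a+4h]\subset(0,1]$, where $h\in\{2^{-2},2^{-3},\dots\}$, $h\ge(nm)^{-1}$ and $a\in h\mathbb Z$. Its *core* is $W^\circ=(a+h,a+3h]$. With $z=(t-a-2h)/(2h)$, set
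$$\phi(t)=\big(\tfrac12{\rm sgn}(z),\,1,\,z,\dots,z^\ell\big)^T\,\mathbf 1(t\in W\setminus W^\circ).$$

Let $N_k$ be the number of design points of sequence $k$ in $W$, and let $\bar N=m^{-1}\sum_kN_k$. Put $q=\max(1,\lfloor\bar N/2\rfloor)$ under the common design and $q=\max(1,\lfloor\bar N/8\rfloor)$ under the independent design. The *active sequences* form the set
$$\mathcal K=\{k:N_k\ge2q\},\qquad K=|\mathcal K|.$$
For each active sequence, take its first $2q$ observations in $W$, in the order of $i$, and assign them alternately to two folds. Denote them by $(T^{(v)}_{ki},Y^{(v)}_{ki})$, for $i\le q$ and $v=1,2$. Write $\langle x,y\rangle=K^{-1}\sum_{k\in\mathcal K}x_ky_k$, also when the $y_k$ are vectors.

A sequence may have too few points for its own polynomial fit. We therefore pool the Gram matrix, but keep the responses separate:
$$\widehat G_v=\frac1{Kq}\sum_{k\in\mathcal K}\sum_{i=1}^q\phi(T_{ki}^{(v)})\phi(T_{ki}^{(v)})^T,\qquad U_k^{(v)}=\frac1q\sum_{i=1}^q\phi(T_{ki}^{(v)})Y_{ki}^{(v)},\qquad \widehat\theta_k^{(v)}=\widehat G_v^{-1}U_k^{(v)}.$$
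Let $\widehat\beta_k^{(v)}$ be the first coordinate of $\widehat\theta_k^{(v)}$. Let $\widehat P_k^{(v)}(t)$ be the polynomial in $z$ whose coefficients are the remaining coordinates. Our screening statistic is
$$Q(W)=\langle\widehat\beta^{(1)},\widehat\beta^{(2)}\rangle.\tag{2.2}$$

The sum of squared differences used by Jia and Zhang has a variance term in its mean, and this term accumulates over sequences. A product of independent folds has no such term. This device is familiar from Chen and Qin (2010) and Wang and Shao (2023), and from covariance estimation for sparse curves (Yao et al. (2005)).

Choose an error level $\delta\in(0,1)$ and a threshold constant $A\ge1$. Put
$$x_h=\log\frac1{\delta h},\qquad \Delta^2(x)=\frac1q\Big(\sqrt{\frac xK}+\frac xK\Big),\qquad \widehat\gamma=\min\{1,\lambda_{\min}(\widehat G_1),\lambda_{\min}(\widehat G_2)\}.$$
The screening steps are as follows.

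(i) *Flag* each window for which $K\ge1$, $\widehat\gamma>0$ and
$$\widehat\gamma^2Q(W)>A^2\{h^{2s}+\Delta^2(x_h)\}.\tag{2.3}$$

(ii) Visit the flagged windows by increasing scale, and from left to right within a scale. *Select* a window if it is disjoint from those already selected.

(iii) Let $\widehat J$ be the number of selected windows, and label them $\widetilde W_1,\dots,\widetilde W_{\widehat J}$ from left to right.

Giving priority to short intervals follows Baranowski et al. (2019) and Pilliat et al. (2023).

Define
$$h_j=\min\{d_j,(b_j/A)^{1/s}\}.$$
Given a constant $C_0$, call $\tau_j$ *detectable* if
$$\mathcal I(h_j,b_j/A)\ge C_0\log\frac1{\delta h_j}\qquad\text{and}\qquad nh_j\ge\chi\,C_0\log\frac1{\delta d_j}.\tag{2.4}$$
The second requirement is void under the independent design, where $nh_j$ may tend to zero.

**Theorem 1** (number of jumps). *Assume C1–C3. There are constants $A_0\ge1$ and $C_0$, depending only on $(s,L,M,\sigma,f_0,f_1)$, with the following property. For every $A\ge A_0$ and $\delta\in(0,1)$, there is an event $\mathcal E$ with ${\rm P}(\mathcal E)\ge1-\delta$ on which:*

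(a) *Every selected window contains a jump point, so $\widehat J\le J$. Every detectable $\tau_j$ is the only jump point in some selected window of length at most $h_j$.*

(b) *If all jump points are detectable, then $\widehat J=J$ and $\tau_j\in\widetilde W_j$ for every $j$.*

## 3. Localization and optimality

### 3.1 Refinement of the selected windows

A short window can establish that a jump exists. Accurate localization also requires a good estimate of the vector of jump sizes, and for this we use the longest admissible window. For each $j\le\widehat J$, proceed as follows.

(i) Consider the flagged windows whose core contains $\widetilde W_j$ and which meet no other selected window. Let $\widehat W_j$ be one of largest scale, taking the leftmost in case of a tie. If there is none, let $\widehat\tau_j$ be the midpoint of $\widetilde W_j$ and omit the next two steps.

(ii) For $W=\widehat W_j$, put $\widehat g(t)=\langle\widehat\beta^{(1)},\widehat P^{(2)}(t)\rangle$ and
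$$D(t)=\sum_{k\in\mathcal K}\sum_{i=1}^q\big\{\widehat\beta_k^{(1)}Y_{ki}^{(2)}-\widehat g(T_{ki}^{(2)})\big\}\,\mathbf 1(a+h<T_{ki}^{(2)}\le t).\tag{3.1}$$

(iii) Let $\widehat\tau_j=\widehat\tau(W)$ be the smallest minimizer of $D$ on $[a+h,a+3h]$.

Projection on a direction learned from another fold was used by Wang and Samworth (2018), and local refinement by Gijbels et al. (1999). In (3.1) we subtract one pooled curve $\widehat g$ from all projected observations. This curve can be accurate even when no individual trend can be estimated consistently.

**Theorem 2** (locations of jumps). *Under the conditions of Theorem 1(b), let*
$$r_j=\frac\chi n+\frac{h_j}{\mathcal I(h_j,b_j)}=\frac\chi n+\max\Big\{\frac1{nmb_j^2},\ \frac1{n^2mh_jb_j^4}\Big\}.\tag{3.2}$$
*Then, for all $j\le J$ and $x>0$,*
$${\rm P}\big(\mathcal E\cap\{|\widehat\tau_j-\tau_j|>xr_j\}\big)\le Ce^{-cx}.$$
*The constants do not depend on $n,m,J,A$ or $\delta$.*

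A union bound gives $|\widehat\tau_j-\tau_j|\le Cr_j\log(eJ/\delta)$ simultaneously for all $j$, with probability at least $1-2\delta$.

The term $\chi/n$ is the resolution of a shared design. The term $(nmb_j^2)^{-1}$ comes from the noise near the jump. The last term is the cost of learning the jump sizes from an interval of length $h_j$. It exceeds the second term exactly when $nh_jb_j^2<1$.

### 3.2 Lower bounds

Let $\mathcal F(b,d)$ be the class of all $(\mu_1,\dots,\mu_m)$ that satisfy C1 and have $b_j\ge b$ and $d_j\ge d$ for every $j$. The case $J=0$ is included. Put
$$h_*=\min(d,b^{1/s}),\qquad r_*=\frac\chi n+\frac{h_*}{\mathcal I(h_*,b)}.$$

**Theorem 3** (lower bounds). *Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of the design. Let the design be either of the random designs in C3, with $\sigma$ and $f$ known. There are positive constants $d_0,c_0,C$, depending only on $(s,L,M,\sigma,f_0,f_1)$, such that the following hold for $0<b\le M$ and $0<d\le d_0$.*

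(a) *If $\mathcal I(h_*,b)\le c_0\log(1/h_*)$, or if $nh_*\le\chi c_0\log(1/d)$, then*
$$\inf_{\widehat J}\ \sup_{\mathcal F(b,d)}{\rm P}(\widehat J\ne J)\ge\frac13.$$

(b) *For $0<x\le h_*/(2r_*)$, and even if $J$ is given to the estimator,*
$$\inf_{\widehat\tau}\ \sup_{\mathcal F(b,d)}\ \max_{j\le J}{\rm P}(|\widehat\tau_j-\tau_j|\ge xr_*)\ge\frac14e^{-Cx}.$$

The next corollary gives the matching upper bounds. The procedure does not use $b$ or $d$.

**Corollary 1.** *Assume C1–C3 and fix $A\ge A_0$. There is a constant $C_A$, depending also on $A$, with the following property. If $d\le1/2$,*
$$\mathcal I(h_*,b)\ge C_A\log\frac1{\delta h_*}\qquad\text{and}\qquad nh_*\ge\chi C_A\log\frac1{\delta d},$$
*then throughout $\mathcal F(b,d)$ we have ${\rm P}(\widehat J\ne J)\le\delta$ and, for all $j\le J$ and $x>0$,*
$${\rm P}\big(\widehat J\ne J\ \text{ or }\ |\widehat\tau_j-\tau_j|>C_Axr_*\big)\le\delta+Ce^{-cx}.$$

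### 3.3 Long sequences and many sequences

Fix $d\le d_0$ and $\delta<1/3$, and let $nm$ be large. Under the common design, let $n$ also exceed a sufficiently large constant. Then $h_*\asymp b^{1/s}$, with constants now depending on $d$. Put
$$b_{n,m}=\bigg[\frac1n\bigg\{\sqrt{\frac{\log(nm)}m}+\frac{\log(nm)}m\bigg\}\bigg]^{s/(2s+1)}.$$
Since $\log(1/b_{n,m})\asymp\log(nm)$, Theorem 3 and Corollary 1 give the following minimax orders.

| Random design | Smallest $b$ for recovering $J$ | Location error above that level |
|---|---|---|
| Common | $b_{n,m}+n^{-s}$ | $n^{-1}+(nmb^2)^{-1}+(n^2mb^{4+1/s})^{-1}$ |
| Independent | $b_{n,m}$ | $(nmb^2)^{-1}+(n^2mb^{4+1/s})^{-1}$ |

**Corollary 2.** *Assume C1–C3.*

(a) *Let $m$ and the $\mu_k$ be fixed, and let $n\to\infty$. With $A=\log n$ and $\delta=1/n$, we have ${\rm P}(\widehat J=J)\to1$ and $\max_j|\widehat\tau_j-\tau_j|=O_{\rm P}(n^{-1})$.*

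(b) *Under the independent design, let the $b_j$ and $d_j$ be bounded away from zero, and let $nm\to\infty$ with $n\ge2$. With fixed $A\ge A_0$ and $\delta=1/(nm)$, we have ${\rm P}(\widehat J=J)\to1$ and $\max_j|\widehat\tau_j-\tau_j|=O_{\rm P}\{(nm)^{-1}\}$.*

The assumptions of Jia and Zhang imply C1–C3 with $s=2$. Part (a) thus attains the guarantees of their Theorems 1 and 4 under weaker assumptions, and without knowledge of $A_0$. In part (b), the requirement $n\ge2$ is necessary; see the remark after (S.10).

## 4. Discussion

The benefit of additional sequences depends on how they are sampled. On a shared random design they reduce the location error to order $n^{-1}$ and no further. With independent sampling points there is no such limit, although each new sequence brings an unknown trend, a variance function and its own jump sizes.

Several restrictions remain. First, the procedure uses $s$, and the exact rates require a fixed $A\ge A_0$. A slowly increasing $A$ removes the need to know $A_0$, at the cost shown in (2.4) and (3.2). We have not optimized the constants or studied numerical calibration.

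Second, optimality refers to classes defined by the root mean square jump size. The upper bounds allow any set of carriers, but a method designed for very few carriers may do better on that smaller class.

Finally, the lower bounds are proved only for random designs. Dependent errors and partly shared designs are not covered.

## Supplementary Material

### S1. Preliminaries

We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Besides Chernoff's bounds, we use the following facts, with $x\ge1$. For F1–F3 see Vershynin (2018, Chapters 2 and 8). Fact F4 is symmetrization followed by Lévy's inequality (Ledoux and Talagrand (1991, Lemma 6.3 and Proposition 2.3)).

**F1.** For independent centered $X_i$, $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$. Also, $|X|\le C\|X\|_{\psi_2}\sqrt x$ with probability at least $1-e^{-x}$.

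**F2.** We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. The average of $K$ independent centered variables with $\psi_1$ norms at most $y$ has modulus at most $Cy(\sqrt{x/K}+x/K)$, with probability at least $1-e^{-x}$.

**F3.** Let $X$ be a continuous centered process on $[-1,1]$ with $X_0=0$ and $\|X_z-X_{z'}\|_{\psi_2}\le y|z-z'|^{\min(s,1)}$. Then $\sup_z|X_z|\le Cy\sqrt x$ with probability at least $1-e^{-x}$.

**F4.** Let $(T_i,\xi_i)$ be independent pairs with integrable $\xi_i$. Let $(H_t)$ be nested intervals with union $H$, and put $S(t)=\sum_i\xi_i\mathbf 1(T_i\in H_t)$. For $\lambda>0$,
$${\rm E}\exp\{\lambda\sup_t|S(t)-{\rm E}S(t)|\}\le4\prod_i{\rm E}\cosh\{2\lambda\xi_i\mathbf 1(T_i\in H)\}.$$

Fix a window $W$. Let ${\rm P}_W$ and ${\rm E}_W$ denote conditioning on the whole design if $\chi=1$, and on all the indicators $\mathbf 1(T_{ki}\in W)$ if $\chi=0$. Under ${\rm P}_W$, both $q$ and $\mathcal K$ are fixed, and the retained pairs are independent. The law of $T_{ki}^{(v)}$ does not depend on $k$: it is a point mass if $\chi=1$, and $F(\cdot\mid W)$ if $\chi=0$. Let $\nu_v$ be the average of these laws over $i\le q$, and put
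$$G_v=\int\phi\phi^Td\nu_v={\rm E}_W\widehat G_v,\qquad Z_k^{(v)}=U_k^{(v)}-{\rm E}_WU_k^{(v)}.$$
The $Z_k^{(v)}$ are independent and centered under ${\rm P}_W$. By C1, C2 and F1, their coordinates have $\psi_2$ norms at most $Cq^{-1/2}$.

Call $W$ *simple* if it contains no jump point, or if it contains exactly one, $\tau=\tau_j$, and that point lies in $W^\circ$. Put $\beta_k=0$ in the first case and $\beta_k=\beta_{k,j}$ in the second, and let $B=\langle\beta,\beta\rangle^{1/2}$.

On a simple window, Taylor expansion of $\alpha_k$ at the center gives
$$\mu_k(t)=P_k(t)+\beta_k\{\mathbf 1(t>\tau)-\tfrac12\}+R_k(t),\qquad t\in W.\tag{S.1}$$
Here $P_k$ is a polynomial of degree at most $\ell$, and $R_k$ vanishes at the center and satisfies
$$|R_k(t)|\le Ch^s,\qquad |R_k(t)-R_k(t')|\le Ch^s(|t-t'|/h)^{\min(s,1)}.$$
Let $\theta_k$ consist of $\beta_k$ and the coefficients of $P_k$ in $z$. Since $|\beta_k|\le2M$ and $|P_k|\le C$ on $W$, we have $|\theta_k|\le C$.

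On $W\setminus W^\circ$, (S.1) reads $\mu_k=\phi^T\theta_k+R_k$. Hence, whenever $\widehat G_v$ is invertible,
$$\widehat\theta_k^{(v)}=\theta_k+\widehat G_v^{-1}\big(Z_k^{(v)}+\rho_k^{(v)}\big),\qquad \rho_k^{(v)}=\int\phi R_k\,d\nu_v+(G_v-\widehat G_v)\theta_k.\tag{S.2}$$

### S2. Three lemmas on a fixed window

**Lemma 1.** *Let $W$ be simple, $K\ge1$, $x\ge1$ and $\omega=h^s+\Delta(x)$. With ${\rm P}_W$-probability at least $1-e^{-x}$,*
$$\max_v|\widehat G_v-G_v|\le C\omega,\qquad \frac1K\sum_{k\in\mathcal K}|Z_k^{(1)}|^2\le C(q^{-1}+\omega^2),\tag{S.3}$$
*and, provided $\widehat\gamma>0$,*
$$|\langle\widehat\beta^{(1)},\widehat\theta^{(2)}-\theta\rangle|+|\langle\widehat\beta^{(1)},\beta\rangle-B^2|+\sup_{t\in W}|\langle\widehat\beta^{(1)},R(t)\rangle|\le C\widehat\gamma^{-2}\omega(B+\omega),\tag{S.4}$$
$$|\widehat\beta_k^{(1)}|\le|\beta_k|+C\widehat\gamma^{-1}\big(\omega+|Z_k^{(1)}|\big),\qquad k\in\mathcal K.\tag{S.5}$$
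*In particular, $|Q(W)-B^2|\le C\widehat\gamma^{-2}\omega(B+\omega)$.*

*Proof.* We use a bounded number of deviation inequalities. Applying each at a sufficiently large constant multiple of $x$ makes their total failure probability at most $e^{-x}$.

Note that $\{x/(Kq)\}^{1/2}\le\Delta(x)$. Thus F1 gives $|\widehat G_v-G_v|\le C\Delta(x)$, and so $\max_k|\rho_k^{(v)}|\le C\omega$. By F2, the second bound in (S.3) holds, and
$$\Big|K^{-1}\sum_kZ_k^{(1)}Z_k^{(2)T}\Big|\le C\Delta^2(x).$$

For weights $y_k$ that are fixed under ${\rm P}_W$, F1 gives
$$|\langle y,Z^{(v)}\rangle|\le C\langle y,y\rangle^{1/2}\Delta(x).$$
Apply this to $\beta_k$, to the coordinates of $\theta_k$, and to those of $\int\phi R_k\,d\nu_{3-v}$. By the form of $\rho_k^{(3-v)}$ in (S.2), the last two choices give
$$\Big|K^{-1}\sum_kZ_k^{(v)}\rho_k^{(3-v)T}\Big|\le C\Delta(x)\{h^s+|\widehat G_{3-v}-G_{3-v}|\}\le C\omega^2.$$
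By F1, F3 and the increment bound on $R_k$, we also have $\sup_t|\langle R(t),Z^{(1)}\rangle|\le Ch^s\Delta(x)$.

With $V_k^{(v)}=Z_k^{(v)}+\rho_k^{(v)}$, it follows that
$$\Big|K^{-1}\sum_kV_k^{(1)}V_k^{(2)T}\Big|\le C\omega^2,\qquad|\langle\beta,V^{(v)}\rangle|\le CB\omega,\qquad\sup_t|\langle R(t),V^{(1)}\rangle|\le C\omega^2.$$
Substitute (S.2), and use $|\widehat G_v^{-1}|\le\widehat\gamma^{-1}$ and $|\langle\beta,R(t)\rangle|\le CBh^s$. This gives (S.4) and (S.5). The bound on $Q(W)$ follows from the first two terms of (S.4). ∎

**Lemma 2.** *Let $W$ be simple with $\tau_j\in W^\circ$, and write $b=b_j$. For suitable constants, call $W$ regular if $K\ge1$ and*
$$q\asymp\max(1,nh),\qquad K\asymp m\min(1,nh)^2,\qquad B\asymp b,\qquad\min_v\lambda_{\min}(G_v)\ge c.$$

(a) *The probability that $W$ is not regular is at most $Ce^{-c\mathcal I(h,b)}+\chi Ce^{-cnh}$.*

(b) *For a fixed interval $H\subset W$ of length $u$, the probability that $W$ is regular and $\nu_2(H)<cu/h$ is at most $\chi Ce^{-cnu}$.*

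(c) *If $W$ is regular, $0<y\le2M$ and $0<x\le\mathcal I(h,y)$, then*
$$K\min(qy^2,q^2y^4)\asymp\mathcal I(h,y),\qquad\Delta(x)\le Cy\{x/\mathcal I(h,y)\}^{1/4}.\tag{S.6}$$

*Proof.* A polynomial cannot equal two different constants on two intervals. Hence the coordinates of $\phi$ are linearly independent on $W\setminus W^\circ$. Rescaling and C3 give $\lambda_{\min}\{\int\phi\phi^TdF(\cdot\mid W)\}\ge c$. Put $\Lambda=nF(W)\asymp nh$.

*Independent design.* Here $\nu_v=F(\cdot\mid W)$, which gives the eigenvalue bound and (b). Except with probability $2e^{-cm\Lambda}$, we have $\Lambda/2\le\bar N\le2\Lambda$. In that case $q\asymp\max(1,nh)$ and $q\le q_*:=\max(1,\lfloor\Lambda/4\rfloor)$. Thus
$$\{k:N_k\ge2q_*\}\subset\mathcal K\subset\{k:N_k\ge2\}.$$

Both ${\rm P}(N_k\ge2q_*)$ and ${\rm P}(N_k\ge2)$ have order $\pi:=\min(1,nh)^2$. Indeed, if $\Lambda\ge4$, then ${\rm P}(N_k<2q_*)\le e^{-\Lambda/8}$. If $\Lambda<4$, then $q_*=1$ and
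$$(1-e^{-\Lambda/3})^2\le{\rm P}(N_k\ge2)\le\Lambda^2/2.$$
The left inequality follows by splitting the $n\ge2$ observations into two groups of size at least $n/3$.

Take fixed $y_k\in[0,1]$ with sum $S$. We claim that $\sum_{k\in\mathcal K}y_k\asymp\pi S$, outside a further event of probability at most $2\exp\{-c\pi\max(1,nh)S\}$. For $\Lambda\le32$, apply Chernoff's bounds to the two sets enclosing $\mathcal K$. For $\Lambda>32$, the upper bound is trivial, and the exponential Markov inequality with parameter $\Lambda/8$ gives
$${\rm P}\Big\{\sum_ky_k\mathbf 1(N_k<2q_*)\ge S/2\Big\}\le e^{-\Lambda S/16}\prod_k(1+y_k)\le e^{-\Lambda S/32}.$$
This proves the claim. Apply it with $y_k=1$ and with $y_k=\beta_k^2/(4M^2)$. All the exponents above are at least $cmnhb^2\min(1,nh)\ge c\mathcal I(h,b)$, because $b\le2M$. This proves (a).

*Common design.* We may assume that $nh$ is large in (a), and that $nu$ is large in (b), since otherwise the bounds are trivial.

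For random points, $\Lambda/2\le\bar N\le2\Lambda$ except with probability $2e^{-cnh}$. Then $K=m$, $B=b$ and $q\asymp nh$. Given which points fall in $W$, each fold is an i.i.d. sample from $F(\cdot\mid W)$. Fact F1 gives the eigenvalue bound except with probability $Ce^{-cq}$. Chernoff's bound for $q\nu_2(H)$ gives (b).

For $T_i=F^{-1}(i/n)$, we have $|\bar N-\Lambda|\le1$ and $|\nu_v(H)-F(H\mid W)|\le C/q$ for all intervals $H\subset W$. The entries of $\phi\phi^T$ have variation at most $C$, so both conclusions hold deterministically.

*Part (c).* The first relation is immediate if $nh\ge1$. If $nh<1$, both sides have order $m(nh)^2y^4$. The second relation follows from the first and the identity
$$\Delta^2(x)=y^2\Big\{\Big(\frac x{Kq^2y^4}\Big)^{1/2}+\frac x{Kqy^2}\Big\}.\qquad∎$$

**Lemma 3.** *There is a constant $\eta_0>0$ with the following property. If $W$ is simple, $\tau_j\in W^\circ$ and $h^s\le\eta_0b_j$, then for all $u>0$,*
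$${\rm P}\big(K\ge1,\ \widehat\gamma>0,\ |\widehat\tau(W)-\tau_j|>u\big)\le Ce^{-cu\mathcal I(h,b_j)/h}+\chi Ce^{-cnu}.$$

*Proof.* Write $b=b_j$, $\tau=\tau_j$ and $\mathcal I=\mathcal I(h,b)$. We may assume $u<2h$, since the error is at most $2h$. We may also assume $\eta_0^4\mathcal I\ge1$, since otherwise the bound is trivial.

Work on the event that $W$ is regular, and apply Lemma 1 with $x=\eta_0^4\mathcal I$. The excluded events have probability at most $Ce^{-c\mathcal I}+\chi Ce^{-cnh}$, which is covered by the stated bound.

*Step 1: accuracy of the projection.* By (S.6), $\omega\le C\eta_0b$. For small $\eta_0$, (S.3) gives $\widehat\gamma\ge c$. Put
$$g(t)=\langle\widehat\beta^{(1)},P(t)\rangle,\qquad w_k^2=\beta_k^2+b^2+q^{-1}\le C.$$
Note that $g(t)^2\le C\langle\widehat\beta^{(1)},\widehat\beta^{(1)}\rangle$ on $W$. After decreasing $\eta_0$ if necessary, (S.3)–(S.5) give $\sup_W|\widehat g-g|\le B^2/10$ and
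$$\begin{gathered}\langle\widehat\beta^{(1)},\beta\rangle\ge\frac{4B^2}5,\qquad\sup_{t\in W}|\langle\widehat\beta^{(1)},R(t)\rangle|\le\frac{B^2}{10},\\ |\widehat\beta_k^{(1)}|^2+\sup_Wg^2\le C\big(w_k^2+|Z_k^{(1)}|^2\big),\qquad k\in\mathcal K.\end{gathered}\tag{S.7}$$
Let $\Omega$ be the event that $\widehat G_1$ is invertible and (S.7) holds. Under ${\rm P}_W$, it depends only on the first fold. Let ${\rm E}'$ denote ${\rm E}_W$ conditioned further on that fold.

*Step 2: drift.* For $\tau<t\le a+3h$, define
$$\xi_{ki}=\widehat\beta_k^{(1)}Y_{ki}^{(2)}-g(T_{ki}^{(2)})-\frac{B^2}{10},\qquad S(t)=\sum_{k,i}\xi_{ki}\mathbf 1(\tau<T_{ki}^{(2)}\le t).$$
The bound on $\widehat g-g$ implies $D(t)-D(\tau)\ge S(t)$. The law of $T_{ki}^{(2)}$ does not depend on $k$, so (S.1) gives, on $\Omega$,
$${\rm E}'S(t)=Kq\int_{(\tau,t]}\Big\{\frac12\langle\widehat\beta^{(1)},\beta\rangle+\langle\widehat\beta^{(1)},R(y)\rangle-\frac{B^2}{10}\Big\}d\nu_2(y)\ge\frac{KqB^2}5\,\nu_2((\tau,t]).\tag{S.8}$$

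*Step 3: fluctuations.* For $p>0$, consider those $t\in(\tau,a+3h]$ with $p\le\nu_2((\tau,t])<2p$, assuming there are any. Let $\Xi_p$ be the supremum of $|S(t)-{\rm E}'S(t)|$ over them. Let $H$ be the union of the corresponding intervals $(\tau,t]$. Then $\bar p:=\nu_2(H)\le\min(1,2p)$.

On $\Omega$, conditions C1 and C2 and the inequality $\cosh y\le e^{y^2/2}$ give
$${\rm E}'\{\cosh(2\lambda\xi_{ki})\mid T_{ki}^{(2)}\}\le e^{y_k},\qquad y_k=C\lambda^2\max(w_k^2,|Z_k^{(1)}|^2).$$
By F4 and the arithmetic–geometric mean inequality over $i$,
$${\rm E}'e^{\lambda\Xi_p}\le4\prod_{k\in\mathcal K}\{1+\bar p(e^{y_k}-1)\}^q.$$
Bound the $k$th factor by the product of the two factors obtained from the two arguments of the maximum. For $\lambda\le1$, this product is at most
$$\exp(C\lambda^2pqw_k^2)\,\Big[1+\bar p\big\{\exp(C\lambda^2q|Z_k^{(1)}|^2)-1\big\}\Big],$$
where we used Jensen's inequality in the form $(1-\bar p+\bar pe^y)^q\le1-\bar p+\bar pe^{qy}$.

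The variables $q|Z_k^{(1)}|^2$ are independent and have $\psi_1$ norms at most $C$. For $\lambda\le c$, each square bracket therefore has ${\rm E}_W$-expectation at most $1+Cp\lambda^2$. Since $\sum_kqw_k^2\le CK(1+qb^2)$,
$${\rm E}_W(\mathbf 1_\Omega e^{\lambda\Xi_p})\le4\exp\{C\lambda^2pK(1+qb^2)\}.$$
Take $\lambda$ to be a small constant multiple of $qb^2/(1+qb^2)$. Markov's inequality and (S.6) give
$${\rm P}_W\big(\Omega,\ \Xi_p\ge KqB^2p/5\big)\le4\exp\Big\{-cp\frac{Kq^2b^4}{1+qb^2}\Big\}\le4e^{-cp\mathcal I}.\tag{S.9}$$

*Step 4: conclusion.* The event $\widehat\tau(W)>\tau+u$ is possible only if $(\tau,\tau+u]\subset W$. By Lemma 2(b), we may then assume $\nu_2((\tau,\tau+u])\ge p_0:=cu/h$, at a cost of $\chi Ce^{-cnu}$.

If $\widehat\tau(W)>\tau+u$, then $S(t)\le0$ at $t=\widehat\tau(W)$. By (S.8), the event in (S.9) occurs for some $p=2^ip_0$ with $i\ge0$. Summing over $i$ bounds its probability by $Ce^{-cp_0\mathcal I}$ when $p_0\mathcal I\ge1$, and this bound is trivial otherwise.

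For $\widehat\tau(W)<\tau-u$, use the intervals $(t,\tau]$ and $\xi_{ki}=g(T_{ki}^{(2)})-\widehat\beta_k^{(1)}Y_{ki}^{(2)}-B^2/10$. The integrand in (S.8) changes only in the sign of the remainder term, so the same bounds hold. ∎

### S3. Proofs of the upper bounds

**Proof of Theorem 1.** Let $\mathcal E_0$ be the event that the conclusions of Lemma 1 hold with $x=3x_h$ for every simple window with $K\ge1$. There are at most $1/h$ windows of scale $h$, so
$${\rm P}(\mathcal E_0^c)\le\sum_hh^{-1}(\delta h)^3\le\delta/12.$$

On $\mathcal E_0$, consider a flagged simple window and put $\omega_0=h^s+\Delta(x_h)$. By (2.3) and Lemma 1,
$$A^2\omega_0^2/2<\widehat\gamma^2Q(W)\le2B^2+C\omega_0^2.$$
If $A_0$ is large, this shows that
$$Ah^s\le3B\quad\text{for every flagged simple window.}\tag{$*$}$$
A window without jumps has $B=0$ and is therefore not flagged. The selected windows are disjoint, so $\widehat J\le J$.

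Now let $\tau_j$ be detectable. Let $\bar h_j$ be the power of two in $(c_1h_j/2,\ c_1h_j]$, where $c_1\le1/16$ is chosen below and $C_0$ is chosen after $c_1$. By (2.4), $nmh_j\ge C_0\log2/(4M^2)$. Hence $\bar h_j/4\ge(nm)^{-1}$ for large $C_0$.

Let $\mathcal E_1$ be the event that, for every detectable $\tau_j$, all simple windows of scale at least $\bar h_j/4$ with $\tau_j$ in their core are regular. There are at most two such windows per scale. Moreover,
$$2\mathcal I(h,b)\le\mathcal I(2h,b)\le4\mathcal I(h,b),\qquad\mathcal I(h,b_j)\ge\mathcal I(h,b_j/A).$$
By Lemma 2(a) and (2.4), the failure probability for a given $j$ is at most
$$C\sum_{i\ge0}\big\{e^{-c2^i\mathcal I(\bar h_j/4,\,b_j)}+\chi e^{-c2^in\bar h_j}\big\}\le\delta d_j/2,$$
for large $C_0$. Since $\sum_jd_j\le1$, the event $\mathcal E=\mathcal E_0\cap\mathcal E_1$ has probability at least $1-\delta$.

Work on $\mathcal E$. Consider an interval $(a,a+4h]$ with $h\in\{\bar h_j/4,\bar h_j\}$, $a\in h\mathbb Z$ and $\tau_j$ in its core. It lies within distance $3\bar h_j<d_j$ of $\tau_j$. It is therefore a simple window, and it is regular. By (S.6) with $y=b_j/A$,
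$$\omega=h^s+\Delta(3x_h)\le\frac{b_j}A\Big[c_1^s+C\Big\{\frac{3x_h}{\mathcal I(h,b_j/A)}\Big\}^{1/4}\Big]\le\frac{\eta b_j}A.$$
By (2.4), $\eta$ can be made any prescribed positive constant by taking $c_1$ small and then $C_0$ large. For small $\eta$, Lemma 1 gives $\widehat\gamma\ge c$ and $Q(W)\ge B^2/2\ge cb_j^2$. The right side of (2.3) is at most $\eta^2b_j^2$. Thus all these windows are flagged.

Take such a window of scale $\bar h_j/4$. It is either selected or meets a selected window of no larger scale. In both cases there is a selected window of length at most $\bar h_j$, lying within distance $2\bar h_j<d_j$ of $\tau_j$. It contains a jump point, which can only be $\tau_j$. This proves (a).

If all jumps are detectable, these windows are distinct. Together with $\widehat J\le J$, this proves (b). ∎

**Proof of Theorem 2.** On $\mathcal E$, the window $\widetilde W_j$ has length at most $\bar h_j$. It is therefore contained in the core of a window of scale $\bar h_j$, and that window is flagged by the preceding proof.

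For $j'\ne j$, both $\bar h_j$ and $\bar h_{j'}$ are at most $|\tau_j-\tau_{j'}|/16$. So this window does not meet $\widetilde W_{j'}$. Hence $\widehat W_j$ exists and has scale $h\ge\bar h_j$. It is simple, because it avoids every $\widetilde W_{j'}$ with $j'\ne j$, and these contain the other jump points.

The window $\widehat W_j$ extends at least $h$ to each side of $\tau_j$, so $h\le d_j$. It is regular and flagged, so $(*)$ gives $h^s\le C_2b_j/A$. Thus $\widehat W_j$ belongs to the deterministic family of simple windows with $\tau_j$ in their core and
$$\bar h_j\le h\le\min\{d_j,(C_2b_j/A)^{1/s}\}.$$
All these windows have $h\asymp h_j$, with constants not depending on $A$. There are therefore at most $C$ of them.

Take $A_0\ge C_2/\eta_0$, so that Lemma 3 applies to each member of the family. A union bound with $u=xr_j$ completes the proof. ∎

**Proof of Corollary 1.** On $\mathcal F(b,d)$ we have $h_j\ge A^{-1/s}h_*$. The function $\mathcal I(h,b)$ is nondecreasing in both arguments, and $h/\mathcal I(h,b)$ is nonincreasing in both. Multiplying an argument by a constant changes each by at most a constant factor. Hence (2.4) holds and $r_j\le C_Ar_*$ if $C_A$ is large. Apply Theorems 1 and 2. ∎

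**Proof of Corollary 2.** In (a), $A\ge A_0$ eventually. Also, $h_j$ has order $(\log n)^{-1/s}$, and $\mathcal I(h_j,b_j/A)$ has order $n(\log n)^{-2-1/s}$. So (2.4) eventually holds, and $r_j=O(n^{-1})$.

In (b), $h_j$ is bounded away from zero, and both $\mathcal I(h_j,b_j/A)$ and $\mathcal I(h_j,b_j)$ have order $nm$. So (2.4) eventually holds, and $r_j=O\{(nm)^{-1}\}$. In both cases $J$ is bounded, and Theorems 1 and 2 apply. ∎

### S4. Proof of the lower bounds

We use random sign priors and a truncated second moment, both standard in minimax testing (Ingster and Suslina (2003)). The hypotheses are arranged so that each single observation has the same law under all of them.

**Lemma 4.** *Let $x$ and $y$ be vectors and $\zeta$ a uniform random sign. Let $\mathbb P_\pm$ be the law of $\zeta(x,\pm y)$ plus independent standard Gaussian noise. Then*
$${\rm KL}(\mathbb P_+,\mathbb P_-)\le2|y|^2\min(1,|x|^2).$$

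*Proof.* Let $\bar{\mathbb P}$ be the law obtained by giving $x$ and $y$ independent signs. Let $X$ and $Y$ be the inner products of $x$ and $y$ with the corresponding parts of the observation. Then
$$\frac{d\mathbb P_\pm}{d\bar{\mathbb P}}=\frac{\cosh(X\pm Y)}{\cosh X\cosh Y}=1\pm V,\qquad V=\tanh X\tanh Y.$$
Under $\bar{\mathbb P}$, the variables $X$ and $Y$ are independent and symmetric. Convexity of ${\rm artanh}$ on $[0,1)$ gives $|{\rm artanh}\,V|\le|\tanh X|\,|Y|$. Hence
$${\rm KL}(\mathbb P_+,\mathbb P_-)=2\bar{\rm E}(V\,{\rm artanh}\,V)\le2\,\bar{\rm E}(\tanh^2X)\,\bar{\rm E}(Y\tanh Y).$$
With $Y_0\sim N(0,|y|^2)$, we have $\bar{\rm E}(Y\tanh Y)=e^{-|y|^2/2}{\rm E}(Y_0\sinh Y_0)=|y|^2$. The same identity holds for $X$, and $\tanh^2X\le\min(1,X\tanh X)$. ∎

**Proof of Theorem 3.**

*Construction.* Put $w=C_3h_*$, with $C_3\ge1$ chosen below. If $b^{1/s}\le d$, let $\psi:\mathbb R\to[0,1]$ be a fixed $C^\infty$ function supported in $[0,5]$ and equal to one on $[1,4]$. If $b^{1/s}>d$, let $\psi=\mathbf 1_{(1,4]}$.

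A *block* is an interval $(a,a+5w]\subset(1/4,3/4]$. Its *bump* is $b\psi\{(t-a)/w\}$. To *flip* the bump at $t_0\in[a+2w,a+3w]$ is to multiply it by $-1$ on $t>t_0$. This creates one additional jump, of magnitude $2b$.

Each $\mu_k$ below is a signed sum of bumps on disjoint blocks, so $|\mu_k|\le b\le M$. Either at most one bump is flipped, or the flipped bumps occur in consecutive pairs with opposite signs and their blocks are at least $d$ apart.

For the indicator $\psi$, the trend is zero and the jumps are at least $w\ge d$ apart. For the smooth $\psi$, removing the steps leaves a $C^\infty$ trend, because $\psi$ is constant near each flip. This trend satisfies $|\alpha_k^{(i)}|\le Cbw^{-i}$ for $0\le i\le\ell+1$; the pairing ensures this for $i=0$. Its Hölder constant is thus at most $Cbw^{-s}=CC_3^{-s}\le L$, if $C_3$ is large.

In both cases all the configurations lie in $\mathcal F(b,d)$. We take $d_0$ small enough for the blocks to fit and for $10f_1w\le1/2$.

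Give the bump in one block independent uniform signs across the $m$ sequences. Compare two versions of it that differ by a change of sign on an interval $H$ of length $u$. Let $N'$ and $N$ count the design points of one sequence in $H$ and in the rest of the block. Then
$${\rm E}N'\le f_1nu,\qquad{\rm E}(NN')\le5f_1^2n(n-1)uw.$$
Given the design, the sequences are independent. Under either design, Lemma 4 and the chain rule therefore bound the divergence between the two mixtures by
$$2m\,{\rm E}\Big\{\frac{b^2N'}{\sigma^2}\min\Big(1,\frac{b^2N}{\sigma^2}\Big)\Big\}\le\frac{Cu\,\mathcal I(h_*,b)}{h_*}.\tag{S.10}$$
If $n=1$, then $NN'=0$, and the two mixtures coincide for every $m$. This is why Corollary 2(b) needs $n\ge2$.

*Part (b).* Use one block, flipped either at $a+2w$ or at $a+2w+u$, where $u=2xr_*\le w$. The two mixtures $\mathbb P_0$ and $\mathbb P_1$ have the same $J$, and one jump location differs by $u$. The minimax probability in (b) is therefore at least $\frac12\int\min(d\mathbb P_0,d\mathbb P_1)$.

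The inequality $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-{\rm KL}(\mathbb P_0,\mathbb P_1)}$ (Tsybakov (2009, Lemma 2.6)) and (S.10) give the lower bound
$$\tfrac14\exp\{-Cu\,\mathcal I(h_*,b)/h_*\}.$$
Under the common design, the mixtures also coincide when no $T_i$ lies between the two flip points. This has probability at least $(1-f_1u)^n\ge e^{-2f_1nu}$. Taking the larger of the available bounds gives $\frac14e^{-Cu/r_*}$, which proves (b).

*Part (a), first condition.* Use $\kappa=\lfloor1/(10w)\rfloor$ disjoint blocks, with signs independent over blocks and sequences. Under $\mathbb P_0$ no bump is flipped. Under $\mathbb P_l$ the bump in block $l$ is flipped at the midpoint of the block. The number of jumps under each $\mathbb P_l$ exceeds that under $\mathbb P_0$ by one.

Let $\mathcal L_l=d\mathbb P_l/d\mathbb P_0$. Under $\mathbb P_0$, given the design, these ratios are independent with mean one. By (S.10) and the inequality $-y\log y\le1$,
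$${\rm E}_l(\log\mathcal L_l)_+\le C\mathcal I(h_*,b)+1.$$
Consequently,
$${\rm E}_0\{\mathcal L_l\mathbf 1(\mathcal L_l>\sqrt\kappa)\}=\mathbb P_l(\mathcal L_l>\sqrt\kappa)\le\frac{2\{C\mathcal I(h_*,b)+1\}}{\log\kappa}.$$
The average of the truncated ratios $\mathcal L_l\mathbf 1(\mathcal L_l\le\sqrt\kappa)$ has conditional variance at most $\kappa^{-1/2}$. Hence
$${\rm E}_0\Big|\frac1\kappa\sum_l\mathcal L_l-1\Big|\le\kappa^{-1/4}+\frac{4\{C\mathcal I(h_*,b)+1\}}{\log\kappa}.$$
For small $d_0$, $\kappa$ is large and $\log\kappa\ge\frac12\log(1/h_*)$. For small $c_0$, the last display is then at most $2/3$. So $\mathbb P_0$ and $\kappa^{-1}\sum_l\mathbb P_l$ are within total variation distance $1/3$. Every estimator of $J$ errs with probability at least $1/3$ under one of them.

*Part (a), second condition.* Here the design is common. Since $w\le C_3d$, we can place $\kappa\ge c/d$ consecutive pairs of blocks, with all blocks at least $d$ apart. Toss an independent fair coin for each pair. On heads, every sequence has flipped bumps with signs $+$ and $-$ in the two blocks. On tails, every sequence is zero there.

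If some pair contains no design point, its coin is independent of the data and of the other coins. Each value of $J$ then has posterior probability at most $1/2$.

Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). In particular, the probability that several counts are all positive is at most the product of the individual probabilities. Thus every pair contains a design point with probability at most
$$\{1-(1-10f_1w)^n\}^\kappa\le\exp(-\kappa e^{-Cnh_*}).$$
If $nh_*\le c_0\log(1/d)$, with $c_0$ and $d_0$ small, this is at most $\exp(-cd^{-1/2})\le1/3$. The Bayes error is therefore at least $\frac12\cdot\frac23=\frac13$. ∎

## References

Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* **157**, 78–92.

Bai, L. et al. (2024). Complex trend inference for high-dimensional piecewise locally stationary time series. arXiv:2410.23706.

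Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. Ser. B* **81**, 649–672.

Barassi, M., Karavias, Y. and Zhu, C. (2023). Threshold regression in heterogeneous panel data with interactive fixed effects. arXiv:2308.04057.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330–2355.

Chen, L., Keilbar, G., Su, L. and Wang, W. (2023). Inference on many jumps in nonparametric panel regression models. Preprint.

Chen, L., Wang, W. and Wu, W. B. (2022). Inference of breakpoints in high-dimensional time series. *J. Amer. Statist. Assoc.* **117**, 1951–1963.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

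Gijbels, I., Hall, P. and Kneip, A. (1999). On the estimation of jump points in smooth curves. *Ann. Inst. Statist. Math.* **51**, 231–251.

Grégoire, G. and Hamrouni, Z. (2002). Change point estimation by local linear smoothing. *J. Multivariate Anal.* **83**, 56–83.

Hansen, B. E. (1999). Threshold effects in non-dynamic panels: Estimation, testing, and inference. *J. Econometrics* **93**, 345–368.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Jia, S. and Zhang, C. Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statist. Sinica*, preprint SS-2023-0216. doi:10.5705/ss.202023.0216.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

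Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). $\ell^2$ inference for change points in high-dimensional time series via a Two-Way MOSUM. *Ann. Statist.* **52**, 602–627.

Li, J., Li, Y. and Hsing, T. (2022). On functional processes with multiple discontinuities. *J. R. Stat. Soc. Ser. B* **84**, 933–972.

Li, J., Zou, H., Haddad, M. F. C. and Chen, L. (2026). One scalar suffices: Multiscale change-point detection in high dimensions. arXiv:2612.34117.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49**, 1081–1112.

Müller, H.-G. and Song, K.-S. (1997). Two-stage change-point estimators in smooth regression models. *Statist. Probab. Lett.* **34**, 323–335.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* **17**, 1240–1315.

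Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**, 1586–1610.

Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. *Bernoulli* **29**, 2879–2901.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. Ser. B* **80**, 57–83.

Wu, W. and Zhou, Z. (2024). Multiscale jump testing and estimation under complex temporal dynamics. *Bernoulli* **30**, 2372–2398.

Xia, Z. and Qiu, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

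Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100**, 577–590.

Zhang, N. R., Siegmund, D. O., Ji, H. and Li, J. Z. (2010). Detecting simultaneous changepoints in multiple sequences. *Biometrika* **97**, 631–645.
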